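# Iterated-Logarithm Drift of Sigmoidal Recursive Neural Filters With Differencing and Accumulation

Claude

*Autonomous unpublished manuscript*

The simplest dynamical range transformers of Lo and Yu place a recurrent neural network between a differencer and an accumulator. For bounded noises, such a filter can approach the minimum-variance filter on any finite horizon. This paper determines how well it can do on an infinite horizon, when the nodes are sigmoidal (tanh or logistic) and the signal is a scalar random walk observed in white noise.

Suppose that the noises have finite variances and that the steps of the walk have a density bounded below on some interval. We prove that every such filter drifts. With $d$ feedbacks, its error variance averaged over $N$ steps grows at least as fast as the $d$-fold iterated logarithm of $N$. Nothing is assumed about the depth, width, weights, or stability of the network. If the network forgets its initial state exponentially fast, the variance grows linearly.

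The iterated logarithm cannot be removed. For bounded measurement increments and exact arithmetic, we construct a network with $8k$ feedbacks and $40k+1$ nodes, using connections that skip layers, whose estimate stays within the $k$-fold iterated logarithm of time of the measurement. For bounded noises, the number of logarithms attainable with $d$ feedbacks is therefore of order $d$.

**Keywords**—Accumulator, Ax's theorem, differencer, drift, dynamical range transformer, iterated logarithm, Łojasiewicz inequality, recursive neural filter.

## I. INTRODUCTION

The most elementary filtering problem with an expanding range is

$$x_n=x_{n-1}+\xi_n,\qquad y_n=x_n+v_n,\qquad n=1,2,\ldots \tag{1}$$

where $x_0=y_0=0$, and $(\xi_n)$ and $(v_n)$ are independent sequences of independent, identically distributed scalar random variables with finite variances. The mean square error of the minimum-variance filter never exceeds $\operatorname{Var}v_1$. A recurrent neural network (RNN) with sigmoidal nodes has a bounded output and cannot follow $x_n$ by itself.

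Lo and Yu [1] introduced dynamical range transformers for such situations. Their simplest range reducer feeds the RNN the differences $y_n-y_{n-1}$. Their simplest range extender sums the outputs of the RNN. The approximation theorems in [1] and [2] concern a finite horizon, but a stated purpose of the transformers is to keep the filter working after the training period. We ask how long this pair of transformers can keep it working.

Bishop and Bonilla [3] proved time-uniform approximation by rectified linear networks for stationary measurements and contracting optimal filters. Their hypotheses exclude (1). On the negative side, Yang [4] documents the drift of differenced neural forecasters and explains it by a linear variance law, assuming weakly correlated one-step errors. Chung *et al.* [5] show that affine recurrences cannot correct drift along the directions that separate the tracked states. Obstacles to exact integration and counting by saturating networks are discussed in [6] and [7].

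These arguments leave open the possibility that a network keeps an account of its own errors and repays them later. A sigma–delta converter does exactly this, and its accumulated error is bounded although every single output is inaccurate [8]. A sigmoidal RNN could store the account in any nonlinear encoding, and such networks can even simulate Turing machines [9]. We know of no earlier lower bound that covers all these possibilities, and of no earlier sigmoidal filter of this form with sublinear error variance.

The purpose of this paper is to supply both. Define

$$L_0(n)=n,\qquad L_k(n)=\max\{1,\log L_{k-1}(n)\}.$$

Under a density condition on $\xi_n$, a filter with $d$ feedbacks has average error variance at least $cL_d(N)$ (Theorem 1). For bounded noises, $8k$ feedbacks suffice for an error of $O(L_k(n))$ on every sample path (Theorem 2). Thus a sigmoidal network can keep an account of its errors, but never a perfect one.

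The lower bound uses Ax's transcendence theorem [10], the Łojasiewicz inequality [11], and the classical link between small variance and telescoping sums [12]. The construction borrows error feedback from sigma–delta conversion. It borrows from Kilian and Siegelmann [9] the storage of counters in very small activations, where the sigmoid is almost linear. Shrinking the scale to make the nonlinear errors summable also appears in [13]. The new elements are the storage of a real-valued error in the ratio of two small activations, and a hierarchy of such registers, each read exponentially more often than the preceding one.

Section II defines the filters. Section III shows that the state of the RNN cannot determine the accumulated error. Section IV turns this into the lower bound, and Section V gives the construction.

## II. NEURAL FILTERS WITH A DIFFERENCER AND AN ACCUMULATOR

An RNN with $M$ nodes and $d$ feedbacks has a state $s_n\in\mathbb R^d$. At time $n$ it receives $u_n\in\mathbb R$ and computes, for $i=1,\ldots,M$,

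$$a_{i,n}=\tanh z_{i,n},\qquad z_{i,n}=\text{an affine function of }(u_n,s_{n-1},a_{1,n},\ldots,a_{i-1,n}). \tag{2}$$

The new state $s_n$ is an affine function of $(a_{1,n},\ldots,a_{M,n})$. The output $\beta_n$ is an affine function of these activations and $s_{n-1}$. All coefficients are real and independent of $n$.

This class contains the multilayer perceptrons with output feedbacks of [1], of any depth, with $d$ counting both free and teacher-influenced feedbacks. It contains those with interconnected neurons [2], with $d=M$. Logistic nodes give the same class after an affine change of weights. Every path from the input to the output passes through a sigmoidal node.

A *DA filter* (differencing and accumulation) consists of such an RNN, constant initial values $s_0$ and $\hat x_0$, and the equations

$$u_n=y_n-y_{n-1},\qquad \hat x_n=\hat x_{n-1}+\beta_n. \tag{3}$$

The estimate $\hat x_n$ is not fed back to the RNN. Define the *accumulated error*

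$$e_n=\sum_{i=1}^n(\beta_i-u_i),\qquad\text{so that}\qquad \hat x_n-x_n=\hat x_0+v_n+e_n. \tag{4}$$

We fix a compact box $K\subset\mathbb R^d$ containing $s_0$ and every state that the RNN can produce. The letters $c$ and $C$ denote positive constants that may change from line to line.

## III. THE STATE DOES NOT DETERMINE THE ACCUMULATED ERROR

We use the following result.

*Ax's theorem* [10, Th. 3]: Let $\mathcal F$ be a field of characteristic zero, and let $\Delta$ be a set of derivations of $\mathcal F$ with common kernel $\mathcal C$. Let $\zeta_\alpha\in\mathcal F$ and $t_\alpha\in\mathcal F\setminus\{0\}$, $1\le\alpha\le h$, satisfy $\delta t_\alpha=t_\alpha\,\delta\zeta_\alpha$ for all $\delta\in\Delta$. If the $\zeta_\alpha$ are linearly independent over $\mathbb Q$ modulo $\mathcal C$, then $\operatorname{trdeg}_{\mathcal C}\mathcal C(\zeta,t)\ge h+\operatorname{rank}(\delta\zeta_\alpha)_{\delta,\alpha}$.

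A further element that raises this rank is transcendental over the elements already present. Hence, for any $u_1,\ldots,u_m\in\mathcal F$,

$$\operatorname{trdeg}_{\mathcal C}\mathcal C(u,\zeta,t)\ge h+\operatorname{rank}(\delta u_n)_{\delta,n}. \tag{5}$$

Put $m=d+1$. For a fixed initial state, $s_m$ and $e_m$ are real-analytic functions of $u=(u_1,\ldots,u_m)\in\mathbb R^m$. The *generic rank* of an analytic map is the largest rank of its Jacobian.

**Lemma 1:** For every RNN (2) and every initial state, the generic rank of $u\mapsto(s_m,e_m)$ exceeds that of $u\mapsto s_m$ by one.

*Proof:* Let $r\le d$ be the generic rank of $s_m$. Choose components $s^1,\ldots,s^r$ of $s_m$ with independent differentials on a ball $U\subset\mathbb R^m$. Suppose, for a contradiction, that $(s_m,e_m)$ also has generic rank $r$. Let $\mathcal F$ be the fraction field of the analytic functions on $U$.

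*Step 1: Rational coordinates.* List the weighted sums $z_j$ of all $m$ steps in the order of evaluation. Let $a_j=\tanh z_j$, and let $n(j)$ be the step at which $z_j$ is evaluated. Then $z_j$ is $w_ju_{n(j)}$ plus an affine combination of earlier activations, where $w_j\in\mathbb R$.

Retain each $z_j$ that is not a rational linear combination of earlier ones plus a real constant. Multiply the retained sums by $2/Q$, for a suitable positive integer $Q$, and call the results $\zeta_1,\ldots,\zeta_h$. They are independent over $\mathbb Q$ modulo $\mathbb R$, and

$$2z_j=\nu_j\cdot\zeta+\text{constant},\qquad \nu_j\in\mathbb Z^h, \tag{6}$$

where only sums retained up to position $j$ occur. With $t_\alpha=e^{\zeta_\alpha}$, we have $a_j=(\gamma_jt^{\nu_j}-1)/(\gamma_jt^{\nu_j}+1)$ for constants $\gamma_j>0$. We regard each $a_j$ as this rational function of $t$. Also

$$\zeta_\alpha=W_\alpha\cdot u+G_\alpha, \tag{7}$$

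where $W_\alpha\in\mathbb R^m$, and $G_\alpha$ is an affine combination of activations involving only $t_1,\ldots,t_{\alpha-1}$. The activations are bounded on $\mathbb R^m$, so the linear parts of the two sides of (6) agree.

Apply (5) to the derivations $\partial/\partial u_n$. Since $\mathbb R(u,\zeta,t)=\mathbb R(u,t)$, the functions $u_1,\ldots,u_m,t_1,\ldots,t_h$ are algebraically independent over $\mathbb R$.

*Step 2: One identity for each time step.* Now treat $(u,t)\in\mathbb R^m\times(0,\infty)^h$ as independent variables, and set

$$b_\alpha=\log t_\alpha-W_\alpha\cdot u-G_\alpha(t).$$

By triangularity, $(u,b)$ is an analytic coordinate system. The actual network is the slice $b=0$. The functions $s^i$ and $e_m+\sum_nu_n$ are affine in the activations, and we extend them off the slice accordingly.

Differentiation in $u$ at fixed $b$ preserves rational functions of $(u,t)$. The minors of order $r+1$ of $\partial(s^1,\ldots,s^r,e_m)/\partial u$, at fixed $b$, are therefore rational. They vanish on the slice, so by Step 1 they vanish identically. Near a point of the slice over $U$ we thus have

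$$e_m=\phi(s^1,\ldots,s^r,b) \tag{8}$$

with $\phi$ analytic. Shrink $U$ accordingly.

In the coordinates $(u,t)$, consider the vector fields

$$\partial_n=\frac{\partial}{\partial u_n}+\sum_\alpha W_{\alpha n}\,t_\alpha\frac{\partial}{\partial t_\alpha}.$$

We have $\partial_nb_\alpha=-\partial_nG_\alpha$. By the agreement of the linear parts in (6), $\partial_na_j$ equals $w_j(1-a_j^2)$ if $n(j)=n$, and equals zero otherwise. Apply $\partial_n$ to (8) and put $b=0$. This gives

$$\sum_{j:\,n(j)=n}c_jw_j(1-a_j^2)=1\quad\text{on }U,\qquad n=1,\ldots,m, \tag{9}$$

where each $c_j$ is an analytic function of $(s^1,\ldots,s^r)$.

*Step 3: Making the identities nondegenerate.* Let $\Delta$ consist of the derivations $\sum f_n\,\partial/\partial u_n$, $f_n\in\mathcal F$, that annihilate $s^1,\ldots,s^r$. It has dimension $m-r$. Its common kernel $\mathcal C$ contains the $c_j$.

At each point of $U$, the function

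$$\tau\mapsto\sum_{j:\,n(j)=n}c_jw_j\operatorname{sech}^2(z_j+w_j\tau)-1$$

is analytic on $\mathbb R$, vanishes at $0$, and tends to $-1$ at infinity. Its derivatives at $\tau=0$ are polynomials over $\mathcal C$ in the activations of step $n$, and they are not all zero in $\mathcal F$. Take the first nonzero one, with value $g_n\in\mathcal F$, and let $R_n$ be the polynomial giving the preceding derivative.

Then $R_n=0$ is a relation over $\mathcal C$ among the $t_\alpha$. If its coefficients are treated as constants, $\partial_lR_n$ has the value $g_n$ for $l=n$ and zero for $l\ne n$.

*Step 4: Counting relations.* The subgroup $\{\nu\in\mathbb Z^h:\nu\cdot\zeta\in\mathcal C\}$ has a torsion-free quotient. After a unimodular change of the $\zeta_\alpha$, we may therefore assume that $\zeta_1,\ldots,\zeta_{h'}$ are independent over $\mathbb Q$ modulo $\mathcal C$, and that $\zeta_\alpha,t_\alpha\in\mathcal C$ for $\alpha>h'$. The form of (7) and of $\partial_n$ is unchanged, and triangularity is no longer needed.

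By (5), the field $\mathcal C(u,t_1,\ldots,t_{h'})$ has transcendence degree at least $h'+m-r$ over $\mathcal C$. Any family of rational relations over $\mathcal C$ among these $m+h'$ generators thus has a Jacobian of rank at most $r$.

Let $\Xi=\{\eta\in\mathbb R^m:W_\alpha\cdot\eta=0\text{ for all }\alpha>h'\}$. For $\alpha>h'$, equation (7) is a relation over $\mathcal C$. The derivatives of these relations with respect to $u$ have rank $m-\dim\Xi$.

The relations $R_n=0$ have zero derivatives with respect to $u$. For $\eta\in\Xi$, the vector field $\sum\eta_l\partial_l$ does not involve $t_\alpha$ with $\alpha>h'$, and it sends $R_n$ to $\eta_ng_n$. So these relations have rank at least $\dim\Xi$.

The combined Jacobian is block triangular and has rank at least $m>r$. This is a contradiction. ∎

## IV. A LOWER BOUND ON THE DRIFT

**Theorem 1:** In (1), suppose that the law of $\xi_1$ dominates a positive multiple of Lebesgue measure on some interval. For every DA filter with $d$ feedbacks there is $c>0$ such that, for all large $N$,

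$$\frac1N\sum_{n=1}^N E[(\hat x_n-x_n)^2]\ \ge\ \frac1N\sum_{n=1}^N\operatorname{Var}(\hat x_n-x_n)\ \ge\ cL_d(N).$$

Gaussian and uniform steps both satisfy the hypothesis. The constant $c$ depends on the filter and the noise laws.

Lemma 1 says that each block of $m$ steps loses some information about $e_n$. The loss can be very small near states at which the generic rank drops. Near such states, however, the network imitates a system of lower rank for a long time. Each drop in rank will cost one logarithm.

We need two standard facts about the box $K$.

1) *Łojasiewicz inequality* [11, Sec. 6]: Let $f$ and $g$ be continuous subanalytic functions on $K$ such that $f=0$ implies $g=0$. Then $|f|\ge c|g|^p$ for some positive integer $p$. Functions analytic near $K$, and distances to their zero sets in $K$, are subanalytic.

2) *Noetherianity* [14]: The common zero set in $K$ of any family of functions analytic near $K$ is that of a finite subfamily.

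### A. The Loss in One Block

Choose a short interval $J$ with $\pi=P(v_1\in J)>0$. Since $u_n=\xi_n+v_n-v_{n-1}$, there is a bounded open interval $I^*$ with the following property. Given the whole sequence $v$, the inputs are independent, and the law of $u_n$ dominates $c$ times Lebesgue measure on $I^*$ whenever $v_{n-1},v_n\in J$. Fix a compact interval $I\subset I^*$ of positive length.

For an initial state $s$, let $A_r(s)$ be the integral over $I^m$ of the sum of the squared minors of order $r$ of $\partial s_m/\partial u$. We put $A_0=1$ and $A_{d+1}=0$. Define $A_r^+(s)$ in the same way from $\partial(s_m,e_m)/\partial u$. These functions are analytic in $s$, and each is positive exactly when the corresponding generic rank is at least $r$.

**Lemma 2:** For $0\le r\le d$ there are $c>0$ and a positive integer $p$ such that, for every $s\in K$ with $A_{r+1}(s)=0$ and every Borel function $\psi$,

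$$\int_{(I^*)^m}\bigl(e_m-\psi(s_m)\bigr)^2\,du\ \ge\ cA_r(s)^p.$$

*Proof:* By Lemma 1, $A^+_{r+1}(s)=0$ implies $A_r(s)=0$. By the Łojasiewicz inequality, it suffices to bound the integral below by a constant times a power of $A^+_{r+1}(s)$, which we may assume positive.

At some $u^*\in I^m$, a minor of order $r+1$ has absolute value $b\ge cA^+_{r+1}(s)^{1/2}$. Since $A_{r+1}(s)=0$, its rows belong to $e_m$ and to $r$ components of $s_m$. Let $\Phi:\mathbb R^m\to\mathbb R^m$ consist of these $r$ components, then $e_m$, then the inputs whose columns do not occur in the minor. Thus $|\det D\Phi(u^*)|=b$.

The first and second derivatives of $\Phi$ are bounded uniformly for $s\in K$ and $u\in(I^*)^m$. Hence $\|D\Phi(u^*)^{-1}\|\le C/b$. By the inverse function theorem, $\Phi$ is a diffeomorphism on a ball of radius $cb$ in $(I^*)^m$, and the image contains a cube of side $cb^2$.

Since $s_m$ has rank at most $r$, on this cube it depends only on the first $r$ coordinates. The next coordinate is $e_m$. Changing variables and integrating over that coordinate first gives the lower bound $c(b^2)^{m+2}$. ∎

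### B. Proof of Theorem 1

Let $Z_r$ be the set of $s\in K$ such that $A_{r+1}$ vanishes at $s$ and at every state reachable from $s$. Then $Z_d=K$, $Z_{-1}=\emptyset$, and no trajectory leaves $Z_r$.

For the induction we allow $v_0$, in $u_1=\xi_1+v_1-v_0$, to be any real number. Put

$$\sigma_n^2=E[\operatorname{Var}(e_n\mid v)],\qquad V_r(N)=\inf_{s_0\in Z_r,\ v_0\in\mathbb R}\ \frac1N\sum_{n=1}^N\sigma_n^2 .$$

By (4), $\operatorname{Var}(\hat x_n-x_n)\ge\sigma_n^2$. It therefore suffices to prove, by induction on $r=0,\ldots,d$, that $V_r(N)\ge cL_r(N)$ for large $N$. This is vacuous if $Z_r$ is empty. Otherwise fix $s_0\in Z_r$ and $v_0$. No constant below depends on them.

*Time spent far from $Z_{r-1}$.* Let $\mathcal G_t$ be generated by $v$ and $\xi_1,\ldots,\xi_t$. Let $H_t$ be the event that $v_t,\ldots,v_{t+m}\in J$. For $t+m\le n$, the variable $E[e_n\mid\mathcal G_{t+m}]$ is $e_{t+m}$ plus a function of $(s_{t+m},v)$. Lemma 2, applied from the state $s_t\in Z_r$, gives

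$$E\Bigl[\bigl(E[e_n\mid\mathcal G_{t+m}]-E[e_n\mid\mathcal G_t]\bigr)^2\Bigr]\ge cE[1_{H_t}A_r(s_t)^p].$$

These martingale differences are orthogonal when $t$ runs through one residue class modulo $m$. Averaging over the classes,

$$\sigma_n^2\ge c\sum_{t=0}^{n-m}E[1_{H_t}A_r(s_t)^p]. \tag{10}$$

Write $s_i(s,u)$ for the state reached from $s$ under the inputs $u_1,\ldots,u_i$. Set

$$f_0=A_r^p,\qquad f_i(s)=\int_{I^i}A_r(s_i(s,u))^p\,du\quad(i\ge1).$$

By analyticity in $u$, the common zero set of the $f_i$ in $K$ is $Z_{r-1}$. Facts 1) and 2) give $i_0$ and $p'$ such that

$$\sum_{i\le i_0}f_i(s)\ge c\operatorname{dist}(s,Z_{r-1})^{p'}\qquad(s\in K),$$

where the distance to the empty set is taken to be $1$.

The event $v_{t+1},\ldots,v_{t+i+m}\in J$ is independent of $(v_t,s_t)$. Hence $E[1_{H_{t+i}}A_r(s_{t+i})^p]\ge cE[1_{\{v_t\in J\}}f_i(s_t)]$ for $i\le i_0$. With (10), this yields

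$$\sigma_n^2\ge c\sum_{t=1}^{n-m-i_0}E\bigl[1_{\{v_t\in J\}}\operatorname{dist}(s_t,Z_{r-1})^{p'}\bigr]. \tag{11}$$

If $Z_{r-1}$ is empty, (11) gives $V_r(N)\ge cN$. This covers $r=0$. From now on let $Z_{r-1}$ be nonempty.

*Time spent near $Z_{r-1}$.* The state update and the output are Lipschitz in the state, uniformly in the input. So there is $\Lambda\ge2$ such that moving the initial state by a distance $\delta$ changes $e_n$ by at most $\Lambda^n\delta$, for every input sequence. Put

$$T=\Bigl\lfloor\frac{\log N}{2p'\log\Lambda}\Bigr\rfloor,\qquad \pi_t=P\bigl(\operatorname{dist}(s_t,Z_{r-1})\le\Lambda^{-T}\bigr).$$

On the event defining $\pi_t$, compare the network with a copy restarted at time $t$ from a nearest point of $Z_{r-1}$ and given the same inputs. For $i\le T$, the accumulated error $e_i^*$ of the copy is within $1$ of $e_{t+i}-e_t$. Therefore

$$\operatorname{Var}(e_{t+i}\mid\mathcal G_t)\ge\tfrac12\operatorname{Var}(e_i^*\mid\mathcal G_t)-1.$$

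Since $\sigma_{t+i}^2\ge E[\operatorname{Var}(e_{t+i}\mid\mathcal G_t)]$, averaging over the future noises gives

$$\frac1T\sum_{i=1}^T\sigma_{t+i}^2\ge\pi_t\Bigl(\tfrac12V_{r-1}(T)-1\Bigr). \tag{12}$$

*The two cases.* If $\sum_{1\le t\le N/2}\pi_t\ge\pi N/4$, sum (12) over these $t$. Each $\sigma_n^2$ occurs at most $T$ times, and $n\le N$ for large $N$. By the induction hypothesis,

$$\frac1N\sum_{n\le N}\sigma_n^2\ge\frac\pi4\Bigl(\tfrac12V_{r-1}(T)-1\Bigr)\ge cL_r(N).$$

Otherwise, for $n\ge N/2+m+i_0$, inequality (11) gives

$$\sigma_n^2\ge c\Lambda^{-Tp'}\sum_{1\le t\le N/2}(\pi-\pi_t)\ge c\sqrt N,$$

which is more than enough. This completes the induction. ∎

### C. Networks That Forget Their Initial State

**Corollary 1:** Assume the hypothesis of Theorem 1. Suppose also that there are $C$ and $\gamma<1$ such that any two trajectories starting in $K$ and receiving the same inputs satisfy $\|s_n-s_n'\|\le C\gamma^n$. Then $\operatorname{Var}(\hat x_n-x_n)/n$ tends to a strictly positive limit.

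*Proof:* Extend the noises to two-sided stationary sequences. Running the RNN from the remote past gives a stationary output $\bar\beta_n$ with $|\beta_n-\bar\beta_n|\le C\gamma^n$. So $\hat x_n-x_n$ differs by a bounded amount from $\sum_{i=1}^n(\bar\beta_i-\xi_i)$.

Each summand is within $C\gamma^l$ of a function of the last $l+1$ noise pairs. The covariances of the summands therefore decay exponentially, and the sum has variance $\sigma^2n+O(1)$ for some $\sigma\ge0$. If $\sigma=0$, the error variance is bounded, contrary to Theorem 1. ∎

## V. NEURAL FILTERS WITH ITERATED-LOGARITHM DRIFT

**Theorem 2:** For every integer $k\ge1$ and all $U,\varepsilon>0$, there is a DA filter with $8k$ feedbacks and at most $40k+1$ nodes such that

$$|\hat x_n-y_n|\le\varepsilon L_k(n)\qquad(n\ge1)$$

for every measurement sequence with $y_0=0$ and $|y_n-y_{n-1}|\le U$.

The network has $k$ stages. Stage 1 stores the accumulated error in the ratio of two numbers of size at most about $n^{-1.4}$, so its bookkeeping errors are summable. Reading the ratio requires amplifying a copy, which takes about $\log n$ steps. Stage 2 controls the error between readings. It needs to be accurate for only about $\log n$ steps, so it can use much larger numbers and be read every $\log\log n$ steps or so. The later stages continue in the same way.

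### A. Three Modules

Two nodes compute

$$T(p,b)=\tanh(b+p)-\tanh b=p\operatorname{sech}^2(b)\,e^{O(p)},\qquad p>0,$$

uniformly in $b$.

*Switched gain.* Given real numbers $g^+$ and $g^-$, choose $G>0$, $\alpha$, and $b$ with $G\operatorname{sech}^2(b\pm\alpha)=e^{g^\pm}$. This is possible with $b=\alpha$ or $b=-\alpha$. Then

$$\Gamma(p,q)=G\,T(p,\alpha q+b)=p\,e^{g(q)+O(p)},$$

where $g$ is smooth and $g(\pm1)=g^\pm$. We use three such modules, $\Gamma_P$, $\Gamma_C$, and $\Gamma_Y$, with the following logarithmic gains.

| | $g_P$ | $g_C$ | $g_Y$ |
|---|---|---|---|
| $q=1$ | $1$ | $2$ | $-1$ |
| $q=-1$ | $-8$ | $-24$ | $2$ |

*Ratio update.* The functions $1$, $\cosh^2(z+1)$, and $\cosh^2(z-1)$ have the same span as $1$, $e^{2z}$, and $e^{-2z}$. Put

$$\mu(z)=\cosh^4(1)\operatorname{sech}^2(z+1)\operatorname{sech}^2(z-1),\qquad\text{so that }\mu(0)=1.$$

Then $\mu(z)e^{\pm2z}$ is a linear combination of $\operatorname{sech}^2(z+1)$, $\operatorname{sech}^2(z-1)$, and their product. Let $R_\pm(p,z)$ be the same combination of $T(p,z+1)$, $T(p,z-1)$, and $T(T(p,z-1),z+1)$. It uses six nodes, and for $|z|\le1$ and small $p>0$,

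$$R_\pm(p,z)=p\,\mu(z)\,e^{\pm2z+O(p)}. \tag{13}$$

The factor $\mu(z)$ is exactly the same for the two signs.

*Product.* Three nodes compute

$$\Pi(a,b)=\tanh(1+a)+\tanh(1+b)-\tanh(1+a+b)-\tanh1.$$

This equals $-\int_0^a\!\int_0^b\tanh''(1+\tau+\tau')\,d\tau'd\tau$. Hence $c\,ab\le\Pi(a,b)\le C\,ab$ on $[0,1]^2$.

### B. The Network

Stage $j$ has eight feedbacks: a register $(P_+,P_-)$, a copy $(C_+,C_-)$, a timer $Y$, a reference $r$, a switch $q$, and a correction $\sigma$. Write $S=P_++P_-$ and $X=C_++C_-$. We omit the stage superscript when it is $j$, and a prime denotes the next value. The updates are

$$\begin{aligned}
P_\pm'&=R_\pm\bigl(\Gamma_P(P_\pm,q),z\bigr), & C_\pm'&=R_\pm\bigl(\Gamma_C(C_\pm+P_\pm,q),z\bigr),\\
Y'&=\Gamma_Y(Y+r,q), & r'&=\tanh r+\Pi(r,X^{(j-1)}),\\
q'&=\tanh\Bigl(\kappa\Bigl[q+\frac{Y-X}\theta\Bigr]\Bigr), & \sigma'&=\tanh\Bigl(\kappa\Bigl[1_{\{j=k\}}\,\sigma+\frac{C_+-C_-}\theta\Bigr]\Bigr),
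\end{aligned}\tag{14}$$

with $X^{(0)}=0$. For the current input $u$, define

$$w=\lambda\Bigl(u-\frac{\tanh\delta u}\delta\Bigr),\qquad z^{(j)}=w-\eta\sum_{i=j}^k\sigma^{(i)},\qquad \beta=\frac{\tanh\delta u}\delta+\frac\eta\lambda\sum_{i=1}^k\sigma^{(i)}. \tag{15}$$

Thus $z^{(1)}=\lambda(u-\beta)$ exactly. Each stage uses $4\cdot8+2+4+2=40$ nodes, and one more node computes $\tanh\delta u$. The network has the form (2), with three hidden layers and connections that skip layers.

We relabel the initial time as $n_0$ and take the initial estimate to be $0$. With $\ell=L_j(n_0)$, stage $j$ starts from

$$P_\pm=C_\pm=\tfrac12e^{-4\ell},\qquad Y=r=e^{-\ell/2},\qquad q=1,\qquad\sigma=0.$$

The constants are chosen in the following order.

1) Take $\eta\le\min\{0.01,1/(k+1)\}$ so small that $|\log\mu(z)|+2|z|\le0.001$ for $|z|\le(k+1)\eta$, and each gain satisfies $|g(q)-g(\pm1)|\le0.001$ for $|q\mp1|\le\eta$.

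2) Take $\kappa$ with $\tanh(\kappa/4)\ge1-\eta$.

3) Take $\theta$ sufficiently small, and then $n_0$ sufficiently large.

4) The values of $\lambda$ and $\delta$ are chosen at the end. Until then we use only the bound $|w|\le\eta/4$, which implies $|z^{(j)}|\le(k+1)\eta$.

Constants in $O(\cdot)$ do not depend on $\theta$ or $n_0$. Those in $O_\theta(\cdot)$ may depend on $\theta$. The symbol $o(1)$ refers to $n_0\to\infty$ with $\theta$ fixed. All estimates are uniform in time and in the inputs.

Call the switch *up* if $q\ge1-\eta$ and *down* if $q\le-1+\eta$. Let $A$ be $40$ times the maximum of $1$, $e^{g_C}$, $e^{g_Y}$, and $e^{g_C-g_P}$ over $|q|\le1$. As long as $S,X,Y,r\le A\theta$, the variables $P_\pm,C_\pm,Y$ stay positive and

$$S'=Se^{g_P},\qquad X'=(X+S)e^{g_C},\qquad Y'=(Y+r)e^{g_Y}, \tag{16}$$

up to errors of at most $0.01$ in the exponents. When the switch is up or down, this holds with the tabulated gains. The ratios $\rho_\pm=C_\pm/P_\pm$ satisfy

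$$\rho_\pm'=(\rho_\pm+1)\,e^{g_C(q)-g_P(q)+O(X+S)}. \tag{17}$$

### C. The Cycles of a Stage

**Lemma 3:** Suppose that the reference of stage $j$ satisfies

$$\log(1/r_n)=\tfrac12L_j(n)+O_\theta(1)\qquad(n\ge n_0). \tag{18}$$

Then the times $n\ge n_0$ split into consecutive *cycles* $[t,t')$ with the following properties, where $\ell=L_j(t)$.

1) $\ell\le t'-t\le3\ell$.

2) $S_n\le e^{-1.4\ell}$ throughout the cycle.

3) $\sum_{t\le n<t'}X_n=O(\theta)$, and $X_n\ge3\theta$ at some time $n\in[t,t'-2]$, called the *peak*.

4) $|\log(\rho_+/\rho_-)|\le0.2$ throughout the cycle.

*Proof:* Call $t$ a *start* if the switch is up and

$$3\ell\le H:=\log(1/S_t)\le5\ell,\qquad 0<\rho_\pm\le A,\qquad 0<Y\le A\theta.$$

The time $n_0$ is a start. We show that each start leads to another. On $[t,t+4\ell]$ we have $L_j(n)=\ell+o(1)$, so $r_n=e^{-\ell/2+O_\theta(1)}$. The bounds below also justify the use of (16), one step at a time.

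*The copy grows.* Let $t_1$ be the first time after $t$ with $X>\theta/2$. Before $t_1$, the bracket in the update of $q$ is at least $1/4$, so the switch is up through time $t_1$. By (16),

$$S_te^{1.99(n-t)}\le X_n\le CS_te^{2.01(n-t)}\qquad(t<n\le t_1).$$

Hence $0.49H\le t_1-t\le0.51H$. In this phase $S$ increases, and

$$1.44\ell\le0.48H\le\log(1/S_{t_1})\le0.52H\le2.6\ell.$$

By (17), $\rho_\pm\le Ce^{1.01(t_1-t)}\le e^{2.6\ell}$. The timer contracts for at least $1.47\ell$ steps while being fed by $r$, so $Y_{t_1}=e^{-\ell/2+O_\theta(1)}$.

*The switch goes down.* We have $\theta/2<X_{t_1}\le4\theta$, and therefore $3\theta\le X_{t_1+1}\le31\theta$. This is the peak. Whatever $q_{t_1+1}$ is, the switch is down at time $t_1+2$, and $X_{t_1+2}\le A\theta$. Over these two steps, $S$, $Y$, and $\rho_\pm+1$ change by factors $e^{O_\theta(1)}$.

*The timer grows.* Let $t_2$ be the first time after $t_1+2$ with $Y>\theta/2$. The switch is down through time $t_2$. The timer grows from $e^{-\ell/2+O_\theta(1)}$ at an exponential rate between $1.99$ and $2.01$, so

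$$0.24\ell\le t_2-t_1\le0.26\ell.$$

In this phase $S$ decreases, $X'\le e^{-23}(X+S)$, and $\rho_\pm'\le e^{-15.9}(\rho_\pm+1)$. Since $15.9\cdot0.24>2.6$, we have $\rho_\pm\le1$ at times $t_2$ and $t_2+1$. In particular, $X=o(1)$ at these times.

*The switch goes up.* As before, $3\theta\le Y_{t_2+1}\le31\theta$. At $t'=t_2+2$ the switch is up, $Y\le A\theta$, and $\rho_\pm\le A$. Up to $O(1)$, the value $\log(1/S_{t'})$ lies between

$$(1.44+7.99\cdot0.24)\ell>3.3\ell\qquad\text{and}\qquad(2.6+8.01\cdot0.26)\ell<4.7\ell.$$

Thus $t'$ is a start, and 1) and 2) hold.

The sum of $S_n$ over the cycle is at most $3\ell e^{-1.4\ell}=o(1)$. The copy increases geometrically to $O(\theta)$ and then contracts while being fed by $S$. This proves 3).

Finally, let $\omega=\log(\rho_+/\rho_-)$. The map $\log\rho\mapsto\log(1+\rho)$ has slope at most $1$, and at most $1/2$ where $\rho\le1$. By (17), $|\omega'|\le|\omega|+O(X+S)$ at every step, and $|\omega'|\le|\omega|/2+O(X+S)$ at step $t_2$. Hence $|\omega_{t'}|\le|\omega_t|/2+O(\theta)$. Since $\omega_{n_0}=0$, we have $\omega=O(\theta)$ at all times. This gives 4) for small $\theta$. ∎

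**Lemma 4:** Condition (18) holds for every stage.

*Proof:* Put $Q=r^{-2}$. We use the elementary inequality $2/3\le\coth^2r-r^{-2}\le1$.

In stage 1, $r'=\tanh r$ and $Q_{n_0}=n_0$. Hence $2n/3\le Q_n\le n$, which gives (18).

Suppose that (18) holds for stage $j$. In stage $j+1$, as long as $r\le1$, the bounds on $\Pi$ give

$$Q_{n+1}=(Q_n+c_n)e^{-\chi_n},\qquad \tfrac23\le c_n\le1,\qquad cX^{(j)}_n\le\chi_n\le CX^{(j)}_n.$$

Over a cycle $[t,t')$ of stage $j$, Lemma 3 shows that $\sum\chi_n$ lies between $c\theta$ and $C\theta$. With $\ell=L_j(t)$, we obtain

$$\tfrac23\ell e^{-C\theta}\le Q_{t'}\le e^{-c\theta}Q_t+3\ell,\qquad e^{-C\theta}Q_t\le Q_n\le Q_t+3\ell\quad(t\le n\le t').$$

Since $Q_{n_0}=L_j(n_0)$, the ratio $Q_n/L_j(n)$ stays between positive constants that depend on $\theta$ but not on $n_0$. In particular, $r\le1$ persists. Taking logarithms gives (18) for stage $j+1$. ∎

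### D. Proof of Theorem 2

Define the *balance* of stage $j$ by $D^{(j)}=\frac14\log(P_+/P_-)$. It is zero initially. The switched gain and $\mu(z)$ cancel in this ratio, so (13) gives

$$D^{(j)}_{n+1}=D^{(j)}_n+z^{(j)}_n+O(S^{(j)}_n), \tag{19}$$

where $z_n^{(j)}$ is the value used in passing from time $n$ to time $n+1$. A balance thus changes by at most $2$ in a step. By Lemmas 3 and 4,

$$S^{(j)}_n\le2L_{j-1}(n)^{-1.4}. \tag{20}$$

Moreover, $C_+-C_-=X\tanh(2D+\omega/2)$, which is at least $0.9X$ when $D\ge1$.

We bound the balances from above. The lower bounds follow by symmetry. If $D^{(j)}_n\ge1$, let $[t,n]$ be the longest interval ending at $n$ on which $D^{(j)}\ge1$. Then $D^{(j)}_t\le3$.

*Stage $k$.* If the interval has more than $6L_k(n)$ steps, a peak occurs within the first $6L_k(n)$. At that peak the bracket in the update of $\sigma$ is at least $-1+2.7$. So $\sigma\ge1-\eta$ one step later, and the self-connection keeps it there through time $n$. From then on $z^{(k)}\le-\eta/2$, and the balance decreases by (19) and (20). Consequently

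$$|D^{(k)}_n|=O(L_k(n)). \tag{21}$$

*Stage $j<k$.* Since $z^{(j)}=z^{(j+1)}-\eta\sigma^{(j)}$, equation (19) gives

$$D^{(j)}_n-D^{(j)}_t=D^{(j+1)}_n-D^{(j+1)}_t+\sum_{i=t}^{n-1}\Bigl[-\eta\sigma^{(j)}_i+O\bigl(S^{(j)}_i+S^{(j+1)}_i\bigr)\Bigr].$$

Here $\sigma^{(j)}_i\ge0$ for $t<i\le n$, and $\sigma^{(j)}\ge1-\eta$ one step after each peak of stage $j$ in the interval.

Over a cycle of stage $j$, of length at most $3\ell$, the error terms total $O(\ell\cdot\ell^{-1.4})=o(1)$ by (20). Apart from the term $-\eta\sigma_t^{(j)}\le\eta$, each complete cycle therefore contributes a negative amount. The two possible incomplete cycles contribute at most $o(1)$. Hence

$$|D^{(j)}_n|\le5+2\max_{n_0\le i\le n}|D^{(j+1)}_i|.$$

With (21), this gives $|D^{(1)}_n|=O(L_k(n))$.

*The estimate.* By (20), $\sum_nS^{(1)}_n=O(1)$. Since $z^{(1)}=\lambda(u-\beta)$, equation (19) shows that $\lambda(y-\hat x)=D^{(1)}+O(1)$ at all times. In the original time index,

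$$|\hat x_n-y_n|\le CL_k(n+n_0)/\lambda\le C'L_k(n)/\lambda,$$

where $C'$ does not depend on $\lambda$ or $\delta$. Take $\lambda=C'/\varepsilon$. Then take $\delta>0$ with $\lambda\delta^2U^3/3\le\eta/4$, which ensures $|w|\le\eta/4$. ∎

### E. Combining Accuracy and Slow Drift

**Corollary 2:** Let the noises in (1) be bounded. For all integers $k,N\ge1$ and every $\varepsilon>0$, there is a DA filter with

$$\frac1N\sum_{n=1}^NE\bigl[(\hat x_n-E[x_n\mid y_1,\ldots,y_n])^2\bigr]\le\varepsilon$$

and, almost surely, $|\hat x_n-x_n|\le CL_k(n)$ for all $n\ge1$, with a deterministic constant $C$.

*Proof:* The theorem in [1, Sec. V] applies to a square-integrable signal and an input process with compact range. It states that a multilayer perceptron with output feedbacks can approximate the conditional expectation of the signal arbitrarily well, in mean square averaged over a finite horizon. Apply it to the signal $x_n-y_n$ and the inputs $u_n$, and call the bounded output $g_n$.

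Run this network beside that of Theorem 2. Store $g_n$ in one more feedback, with $g_0=0$, and add $g_n-g_{n-1}$ to the output. The accumulated estimate is then within $\varepsilon'L_k(n)$ of $y_n+g_n$, where $\varepsilon'>0$ can be chosen freely. Both assertions follow. ∎

## VI. CONCLUSION

For a noisy scalar random walk satisfying the hypothesis of Theorem 1, sigmoidal filters with differencing and accumulation have the following properties.

1) Their finite-horizon accuracy cannot be made uniform in time. None of them has even a bounded mean square error.

2) Those that forget their initial state exponentially fast have linearly growing error variance.

3) For bounded noises and $d\ge8$ feedbacks, the slowest attainable growth of the average mean square error lies between the orders $L_d(N)$ and $L_{\lfloor d/8\rfloor}(N)^2$. No fixed iterated logarithm is a lower bound for all network sizes.

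4) The range extenders of [1] differ in what they can achieve, as well as in cost. An extender by feedforward linear estimation can supply $y_n$ itself, and then any bounded RNN output gives a bounded mean square error.

The lower bound depends on the absence of an exact linear path, which two rectified linear nodes would provide. The construction requires exact weights and arithmetic, and its constants are enormous. It marks the limit of the lower bound and is not meant for implementation.

We have not closed the factor of eight in the number of logarithms. We also do not know whether iterated-logarithm growth is attainable for Gaussian noises, to which the lower bound does apply.
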